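# A Separation Theorem for the Age of Incorrect Information of Markov Sources Without Stale Deliveries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Age of Incorrect Information (**AoII**) describes a communication goal through a penalty on the size of an error and a penalty on its duration. We show that these two aspects can be separated. Consider a Markov source on a general state space, a fixed tolerance, and a link on which a transmission either ends the current error burst or leaves it unaffected. Fix any achievable joint law of the source, the estimate and the transmission decision. We prove that one policy, built without reference to the goal, realizes this law in steady state and minimizes every AoII penalty among all causal policies that realize it. In slotted time with binary decisions, an explicit recursion gives its thresholds and its entire AoII distribution. The result can fail when stale packets are delivered. We then compare the AoII with the error probability for finite systems with one correct regime, irreducible burst dynamics, an unbounded penalty and a small budget. There, AoII-optimal policies are error-optimal exactly when a transmission saves the same expected number of errors in every erroneous state.

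## I. Introduction

A remote monitor is useful only as far as its estimates serve the application behind it. The Age of Information [3] measures how old an estimate is, and error-based metrics [4] measure how far it is from the truth. Neither records how long the monitor has been wrong, which is what matters for an overheating machine or a spreading fire. The AoII [2] was introduced for this purpose.

Maatouk, Assaad and Ephremides [1] proposed the AoII as a general language for communication goals. A goal is a product $f(S_t)\,g(X_t,\hat X_t)$, where $g$ weighs the mismatch, $S_t$ is its duration, and $f$ is any non-decreasing function. They reduced the mismatch to a two-state Markov chain and found the optimal policy under a rate constraint. They also showed that this policy minimizes the error probability, which explained a numerical observation in [5]. General sources, continuous time and multiple users were left open.

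Richer models have since been studied. They include quantified mismatches [6], finite continuous-time chains [7], finite discrete-time chains with nonlinear penalties [8], [10], phase-type delays [9] and hybrid ARQ [11]. The policies in these works use state-dependent thresholds, computed for one penalty at a time. Formulas linking the AoII to the error probability are known for particular policies [12]. To our knowledge, the basic question behind [1] has remained unanswered for general sources: *what does the time aspect of a goal add, once the error statistics are given?*

We answer it for links without stale deliveries. Our contributions are the following.

- We prove a separation theorem (Theorem 1). Once the joint law of the state and the decision is fixed, serving the oldest errors first minimizes the AoII in stochastic order, in every state. The theorem covers real-valued sources, and semi-Markov sources with any delay distribution when obsolete packets are abandoned. It also applies to other measures, such as the accumulated or the peak error of a burst.
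- In slotted time with binary decisions, we compute the optimum explicitly (Theorem 2). For finite sources, AoII minimization becomes a convex program over the error statistics, and the goal enters only in this program.
- We show that the assumption on the link cannot be dropped (Proposition 1). When stale deliveries are rare, the loss is small for goals of polynomial growth (Proposition 2).
- We determine when the AoII-optimal policy is error-optimal, for small budgets and unbounded penalties, in a finite multi-state extension of the model of [1] (Theorem 3).
- For many identical finite-state users, we show that the optimum is approached by a rule that needs neither the goal nor the source model, provided the underlying scheduler's statistics concentrate (Theorem 4).

The guiding idea comes from the Skorokhod embedding problem. Root [13] constructed barrier stopping times with a prescribed terminal law, Loynes [14] proved their uniqueness, and Rost [15] showed that they minimize all convex functions of the stopping time. Our recursion is a steady-state counterpart of the obstacle problem for Root's barrier [16], and the exchange of two paths at a common state is the principle developed in [17]. Our setting differs from theirs in three ways. Attempts to stop can fail, the decisions influence how later bursts begin, and only long-run statistics are prescribed. Our proofs are self-contained. Optimality in stochastic order is also known for the Age of Information in certain queues [18], where no source or error statistics are involved.

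Section II motivates the result, and Section III gives the model. Section IV contains the separation theorem. Section V compares the AoII with the error framework, Section VI presents applications, and Section VII concludes. All proofs are in the appendices.

## II. Why Separate Error From Time?

Consider the model of [1]. The system is in a GOOD or a BAD regime. It stays GOOD with probability $\alpha$. It stays BAD with probability $\beta$ if the transmitter is idle, and with probability $a<\beta$ if it transmits. Suppose that a fraction $\delta$ of all slots are BAD slots with a transmission, and let $Q_k$ be the steady-state probability that $S_t\ge k$. Balancing the flow between the two regimes gives

$$
Q_1=\frac{1-\alpha-(\beta-a)\delta}{2-\alpha-\beta}.
$$

Thus the error probability does not depend on which BAD slots are served. The AoII does. Among the slots of age at least $k$, a mass of at most $\min\{Q_k,\delta\}$ is served, so

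$$
Q_{k+1}\ \ge\ \beta Q_k-(\beta-a)\min\{Q_k,\delta\}. \tag{1}
$$

A threshold policy attains equality for all $k$ at once. It therefore minimizes the average of $f(S_t)$ for every $f$, and no Bellman equation is needed.

For a general source, one budget no longer summarizes a policy. Different goals direct transmissions to different states, and each delivery changes the law of future errors. We will see that this is the only complication. Once every state has been given its share of transmissions, the argument above survives.

## III. Model and Formulation

### A. System Model

A transmitter observes a Markov source $X_t$ on a standard Borel space. The monitor holds the last received sample $\hat X_t$, and acknowledgments are immediate. A fixed measurable set of pairs $(x,\hat x)$ with $x\neq\hat x$ is called BAD, for example $\{|x-\hat x|\ge c\}$. The other pairs are GOOD. The AoII is the time elapsed since the pair was last GOOD. We have three links in mind.

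- **L1.** A packet is received in the slot in which it is sent, with probability $p_s$.
- **L2.** A packet is received one slot later, with probability $p_s$. It is abandoned if it would be *stale*, meaning that $(X_{t+1},X_t)$ is BAD, as in [8]. Nothing is abandoned if the source moves by less than the tolerance in one slot.
- **L3.** Time is continuous, the source is semi-Markov, and delays are i.i.d. with an arbitrary law. A transmission runs until it is received or the source jumps. In the latter case it is abandoned, as in [7].

### B. System Dynamics

One description covers all these cases. At step $t$, the system has a state $Z_t$ in a standard Borel space $\mathcal Z$ and an age $S_t\in[0,\infty]$. The transmitter picks an action $\psi_t$ in a closed subset of $[0,1]$, where larger values mean more effort. An innovation $\omega\sim P(Z_t,\cdot)$ is then drawn, and one of two things happens.

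- With probability $\kappa(\psi_t,\omega)$, the age is *carried*: $Z_{t+1}=\zeta(\omega)$ and $S_{t+1}=\Phi(S_t,\omega)$.
- Otherwise the age is *restarted*: $(Z_{t+1},S_{t+1})$ is drawn from a law that may depend on $(\psi_t,\omega)$, but not on $S_t$.

All functions and kernels are measurable.

**Assumption 1.** The function $\kappa(\cdot,\omega)$ is non-increasing. The function $\Phi(\cdot,\omega)$ is non-decreasing and left-continuous on $[0,\infty]$.

For L2, take $Z_t=(X_t,\hat X_t)=(x,y)$ and $\omega=(x,y,x')$, where $x'=X_{t+1}$. Then $\kappa=1-p_s\psi\,\mathbf 1\{(x',x)\text{ GOOD}\}$ and $\zeta=(x',y)$. Moreover, $\Phi=s+1$ if $(x',y)$ is BAD, and $\Phi=0$ otherwise.

For L1, let $(Z_t,S_t)$ describe slot $t$ just before any delivery. The functions $\zeta$ and $\Phi$ are unchanged, and $\kappa=1-p_s\psi$. The expected penalty of the slot is $(1-p_s\psi_t)f(S_t)g(Z_t)$.

For L3, a step is a sojourn of the source, of length $\tau$. The action is $\psi=e^{-W}$, where $W\in[0,\infty]$ is the time waited before transmitting. If $Y$ denotes the delay, then $\kappa=\Pr(W+Y\ge\tau\mid W,\tau)$. Here $\Phi=s+\tau$ if both $(x,y)$ and $(x',y)$ are BAD, and $\Phi=0$ otherwise. The expected penalty of a sojourn that starts BAD is

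$$
g(Z_t)\int_0^\infty \Pr(\tau>r\mid Z_t)\,\Pr(W+Y>r\mid W)\,f(S_t+r)\,dr. \tag{2}
$$

Sojourn lengths do not depend on the policy, so we measure the penalty per sojourn.

Assumption 1 allows more than these examples. The action may be a power level, and the state may include an observed channel state. The age may be replaced by an accumulated error, $\Phi=s+e(\omega)$, or by a peak error, $\Phi=\max\{s,e(\omega)\}$.

For explicit formulas we use a special case. A **slotted system** has actions $\{0,1\}$, a set $\mathcal B\subseteq\mathcal Z$ of BAD states, and sub-probability kernels $K_0,K_1$ on $\mathcal B$ with

$$
K_1(z,\cdot)\le K_0(z,\cdot). \tag{3}
$$

From $z\in\mathcal B$, the burst continues according to $K_\psi(z,\cdot)$, and then $S_{t+1}=S_t+1$. On every other transition, $S_{t+1}=\mathbf 1\{Z_{t+1}\in\mathcal B\}$. To verify Assumption 1, draw the innovation from $K_0$, restart on the missing mass, and take $\kappa(0,\cdot)=1$ and $\kappa(1,\cdot)=dK_1/dK_0$. Links L1 and L2 give slotted systems. So does the model of [1], where (3) reads $a\le\beta$.

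### C. Problem Formulation

A causal policy may use the whole past, randomization, and any side information given which the above dynamics still hold. We regard the initial law as part of the policy. Our lower bounds therefore hold for every initial condition, and they are attained in steady state.

A policy has **profile** $\mu$ if

$$
\frac1T\sum_{t<T}\operatorname{Law}(Z_t,\psi_t)\longrightarrow\mu
$$

in total variation along some sequence of horizons $T\to\infty$. Time averages are then taken along that sequence. With finitely many states and actions, every policy has a profile. This is the usual occupation measure [19] with the age left out. It determines the transmission rate and the distribution of the error. For L3, it also records the law of the waiting time.

We call $\mu$ **balanced** if $(Z_t,\psi_t)\sim\mu$ implies that $Z_{t+1}$ has the same law $\mu_Z$ as $Z_t$. Every profile is balanced. Conversely, every balanced $\mu$ is the profile of the age-blind policy that draws $\psi_t$ from $\mu(\cdot\mid Z_t)$.

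Our problem is to minimize the average AoII penalty among the policies with a given profile. Throughout, $g\ge0$, and $f$ is non-decreasing and left-continuous, with $f(0)=0$. For integer ages, left-continuity only means that $f(\infty)=\lim_k f(k)$.

## IV. Problem Optimization

### A. Rearrangement Approach

Fix a balanced $\mu$. We work with laws $\rho$ of $(Z,S)$ under which $Z\sim\mu_Z$. Let $\sigma_\rho(z,\cdot)$ be the conditional quantile function of $S$ given $Z=z$, and let $\upsilon(z,\cdot)$ be that of $\psi$ under $\mu$. With $R$ uniform on $(0,1)$ and independent of $Z$, define

$$
\mathsf M\rho=\operatorname{Law}\big(Z,\ \upsilon(Z,R),\ \sigma_\rho(Z,R)\big).
$$

This law respects $\mu$, and in each state it gives the greatest effort to the oldest errors.

For a law $\Lambda$ of $(Z,\psi,S)$, let $\mathsf P\Lambda$ be the law of the state and the age one step later. We compare age distributions through

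$$
D_z(\rho,\rho')=\sup_{s\in[0,\infty]}\big[\rho(S>s\mid z)-\rho'(S>s\mid z)\big],
\qquad
D(\rho,\rho')=\int D_z(\rho,\rho')\,\mu_Z(dz).
$$

The quantity $D$ is non-negative and satisfies the triangle inequality. It vanishes exactly when, in almost every state, the age is stochastically no larger under $\rho$ than under $\rho'$.

### B. Structural Results

In both lemmas, $\Lambda'$ is any law with $(Z,\psi)\sim\mu$ and $(Z,S)\sim\rho'$.

**Lemma 1 (Rearrangement).** *For almost every $z$, and all $[0,1]$-valued functions $w$ non-increasing and $h$ non-decreasing,*

$$
\mathbb E_{\mathsf M\rho}[w(\psi)h(S)\mid z]\ \le\ \mathbb E_{\Lambda'}[w(\psi)h(S)\mid z]+D_z(\rho,\rho').
$$

*Proof.* See Appendix A. ∎

The next lemma shows that this advantage is passed on to the following step.

**Lemma 2 (One-Step Comparison).** *Under Assumption 1, $D(\mathsf{PM}\rho,\mathsf P\Lambda')\le D(\rho,\rho')$.*

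*Proof.* See Appendix A. ∎

### C. Optimal Policy

**Theorem 1 (Separation).** *Under Assumption 1, for every balanced $\mu$ there is a law $\Lambda_\mu$ of $(Z,\psi,S)$ with the following properties.*

1. *Under $\Lambda_\mu$, $(Z,\psi)\sim\mu$. Moreover, $\Lambda_\mu$ is a steady state of the stationary policy $\pi_\mu$ that draws $\psi_t$ from $\Lambda_\mu(\cdot\mid Z_t,S_t)$.*
2. *Given $Z$, the action and the age are non-decreasing functions of one uniform random variable.*
3. *Let $w(z,\psi)\ge0$ be non-increasing in $\psi$, and let $h(z,s)\ge0$ be non-decreasing and left-continuous in $s$. Every causal policy with profile $\mu$ satisfies*

$$
\liminf_{T}\frac1T\sum_{t<T}\mathbb E\big[w(Z_t,\psi_t)\,h(Z_t,S_t)\big]\ \ge\ \mathbb E_{\Lambda_\mu}\big[w(Z,\psi)\,h(Z,S)\big]. \tag{4}
$$

*Proof.* See Appendix B. ∎

Taking $w=1$ and $h=f(s)g(z)$ gives every AoII goal with the chosen BAD set. The weight $w=1-p_s\psi$ gives the penalty for L1. The penalty (2) for L3 is an integral of such products, so Fatou's lemma extends (4) to it. In every case, the policy $\pi_\mu$ depends on neither $f$ nor $g$.

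With two actions, property 2 says that $\pi_\mu$ is a **threshold policy**. In state $z$, it transmits above an age $n(z)$, idles below it, and may randomize at $n(z)$.

### D. Algorithm Implementation

In a slotted system, the thresholds can be read off the profile. Let $m$ be the restriction of $\mu_Z$ to $\mathcal B$, and let $\nu$ be the restriction of $\mu(\cdot\,,\psi=1)$ to $\mathcal B$. Define measures on $\mathcal B$ by

$$
Q_1=m,\qquad Q_{k+1}=(Q_k-\nu)^+K_0+(Q_k\wedge\nu)K_1. \tag{5}
$$

**Theorem 2 (Explicit Optimum).** *Consider a slotted system and a balanced $\mu$.*

1. *For all $k\ge1$, $\Lambda_\mu(Z\in\cdot\,,S\ge k)=Q_k$.*
2. *Every steady state of a threshold policy with profile $\mu$ has these same tails.*
3. *The same is true of every steady state that minimizes $\mathbb Ef(S)$ among those with profile $\mu$, for a single strictly increasing $f$ with finite minimum.*
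4. *For every measurable $B\subseteq\mathcal B$, the map $\mu\mapsto Q_k(B)$ is convex.*

*Proof.* See Appendix C. ∎

To implement $\pi_\mu$, put $q_k=dQ_k/dm$ and $r=d\nu/dm$. The threshold is $n(z)=\sup\{k:q_k(z)>r(z)\}$, with $\sup\emptyset=0$. At a finite age $n=n(z)\ge1$, the policy transmits with probability $(r-q_{n+1})/(q_n-q_{n+1})$, evaluated at $z$.

The problem posed in [1] now reduces to the choice of a profile.

**Corollary 1 (Rate-Constrained Problem).** *In a slotted system with finite $\mathcal Z$, the least long-run average of $f(S_t)g(Z_t)$ at transmission rate at most $\delta$ is*

$$
J^*(\delta)=\min_{\mu\ \mathrm{balanced},\ \mu(\psi=1)\le\delta}\ \sum_{k\ge1}\big(f(k)-f(k-1)\big)\int g\,dQ_k. \tag{6}
$$

*This is a convex program over a polytope, and $\pi_\mu$ is optimal for any minimizer $\mu$.*

*Proof.* See Appendix C. ∎

**Remark 1.** Constraints on error-based metrics are linear in $\mu$ and can be added to (6). The minimizing profile generally depends on the goal. The map from a profile to its policy does not.

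### E. Stale Deliveries

A stale packet changes the course of a burst without ending it, which violates (3). This can destroy the separation.

**Proposition 1 (Need for the Assumption).**

1. *Let $k_0,k_1$ be sub-probability vectors on a finite set, neither dominating the other. There is a finite system in which the action matters in only one state, where the burst continues according to $k_\psi$, with the following property. For some balanced $\mu$, no policy minimizes the frequencies of both $\{S\ge4\}$ and $\{S\ge5\}$ among the policies with profile $\mu$.*
2. *The same failure occurs, for $\{S\ge3\}$ and $\{S\ge4\}$, with a six-state real-valued source and a reliable one-slot link that delivers stale packets.*

*Proof.* See Appendix D. ∎

Rare stale deliveries cost little. Consider the one-slot link with no abandonment. Let $\tilde S_t$ be the AoII restarted at each delivery, so that $\tilde S_t\le1$ whenever a packet has just arrived. Then $(Z_t,\tilde S_t)$ is a slotted system, and we write $\tilde\pi_\mu$ for its policy from Theorem 1. Let $F$ be the piecewise linear interpolation of $L\mapsto\sum_{s\le L}f(s)$.

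**Proposition 2 (Robustness).** *Suppose that, from every source state, a packet becomes stale with probability at most $\epsilon<1$. Suppose also that $F(L)/L^q$ is non-increasing for some $q\ge1$. Start $\tilde\pi_\mu$ in its steady state, with $S_0\le1$. Then its average of $f(S_t)$ is at most $(1-\epsilon^{1/q})^{-q}$ times that of any policy with profile $\mu$.*

*Proof.* See Appendix D. ∎

For the linear AoII, one can take $q=2$.

## V. Comparison with the Error Framework

We first ask how much the error statistics say about the AoII. Theorem 2 gives the best case. The worst case serves the youngest errors first, in the spirit of Rost's filling scheme [20]. Define

$$
\bar Q_1=m,\qquad \bar Q_{k+1}=\bar Q_kK_1+\big(\bar Q_k\wedge(m-\nu)\big)(K_0-K_1). \tag{7}
$$

**Proposition 3 (Range of the AoII).** *Consider a slotted system and a balanced $\mu$ with $mK_0^k(\mathcal B)\to0$. Every steady state with profile $\mu$ satisfies*

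$$
Q_k\ \le\ \Pr(Z\in\cdot\,,S\ge k)\ \le\ \bar Q_k\qquad(k\ge1).
$$

*Each bound is attained by one steady state for all $k$ at once.*

*Proof.* See Appendix E. ∎

The two bounds coincide when $\mu$ prescribes a deterministic action in each state. The age therefore matters only in states that are served part of the time.

We next ask how many parameters a goal-oriented metric needs. For finite sources, the linear AoII plus a memoryless cost already generates all the policies $\pi_\mu$ that serve every BAD state.

**Corollary 2 (One Time Penalty Suffices).** *Consider a finite slotted system in which $K_0$ has spectral radius below one. Let $\mu$ be balanced, with $\nu(z)>0$ for all $z\in\mathcal B$. Then there is a real function $e(z,\psi)$ such that $\pi_\mu$ minimizes the average of $S_t+e(Z_t,\psi_t)$ over all policies.*

*Proof.* See Appendix E. ∎

Finally, we return to the finding of [1] that AoII-optimal policies are error-optimal. We keep its single GOOD state and allow the BAD regime to have finitely many internal states. From GOOD, the system enters $\mathcal B$ according to a nonzero row vector $b$, whatever the action. Every burst ends in GOOD. We assume that $K_0$ has spectral radius below one, that $K_1$ is nonzero and irreducible, and that $(K_0-K_1)\mathbf 1$ is strictly positive. Put

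$$
u=(I-K_0)^{-1}\mathbf 1,\qquad v=(K_0-K_1)u.
$$

Thus $v(z)$ is the expected number of erroneous slots that one transmission in state $z$ removes from an otherwise unattended burst.

**Theorem 3 (When the Two Frameworks Agree).** *In this model, let $g=1$, and let $f$ be unbounded with a finite average under the policy that never transmits. For all sufficiently small $\delta>0$:*

- *if $v$ is constant, every AoII-optimal policy minimizes the error probability;*
- *if $v$ is not constant, no AoII-optimal policy minimizes the error probability.*

*Proof.* See Appendix F. ∎

Suppose that a transmission cuts the burst with a fixed probability $p\in(0,1)$, so that $K_1=(1-p)K_0$. Then $v=p(u-\mathbf 1)$, which is constant exactly when all rows of $K_0$ have the same sum. In that case the BAD states lump into one, and we recover the model of [1]. Within this family, it is the only model for which the two frameworks agree at small budgets.

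**Conclusion 1.** *The agreement between AoII-optimality and error-optimality is exceptional. What extends to general sources under Assumption 1 is the separation: the goal selects a profile, and the profile alone selects an optimal policy.*

## VI. Applications

### A. The Two-State Model

Here (5) is (1) with equality. For a given source and a binding budget, the video, overheating and fire penalties of [1] therefore share one optimal policy.

Take $\alpha=0.2$, $\beta=0.9$, $a=0.26$ and $\delta=0.1$, a setting used in [1]. The policy $\pi_\mu$ transmits from age 8 on, and with probability $0.55$ at age 7. The three policies below all have rate $0.1$ and error probability $0.818$.

| Policy | $\mathbb E S$ | $\Pr(S\ge10)$ | $\Pr(S\ge20)$ |
|---|---|---|---|
| Oldest first, (5) | 3.20 | 0.0039 | $5.5\times10^{-9}$ |
| Age-blind | 4.59 | 0.140 | 0.020 |
| Youngest first, (7) | 7.54 | 0.289 | 0.101 |

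### B. A Real-Valued Source

Let $X_{t+1}=\gamma X_t+N_t$, where the noise is i.i.d. with density $\varphi$. Use link L1, and let the monitor multiply its estimate by $\gamma$ when no packet arrives. The error before delivery is the state of a slotted system with $\mathcal B=\{|z|\ge c\}$. Identifying measures with their densities, (5) becomes

$$
Q_{k+1}(z')=\mathbf 1\{|z'|\ge c\}\int_{\mathcal B}\Big[Q_k(z)-p_s\min\{Q_k(z),\nu(z)\}\Big]\varphi(z'-\gamma z)\,dz.
$$

For the given profile, the integral of the bracket is the least possible probability that the AoII is at least $k$. No two-state approximation is involved.

### C. Many Users

Let $N$ users evolve as conditionally independent copies of a finite slotted system. Suppose that a scheduler observes only how many users are in each state, now and in the past, and decides how many in each state transmit. It may obey any per-slot limit on these numbers. Let $\hat\mu_t$ be the empirical distribution of the users' states and actions. For a balanced $\mu$, put

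$$
\epsilon_N=\limsup_T\frac1T\sum_{t<T}\mathbb E\|\hat\mu_t-\mu\|_1.
$$

**Theorem 4 (Oldest First in a Network).** *In each state, give the scheduler's transmissions to the oldest users. This leaves the law of the process $(\hat\mu_t)$ unchanged. For every $k$, the long-run expected fraction of users with $S\ge k$ is then at most*

$$
Q_k(\mathcal B)+k\big(\epsilon_N+\sqrt{|\mathcal B|/N}\big).
$$

*Under any causal scheduler whose profile, averaged over users, is $\mu$, this fraction is at least $Q_k(\mathcal B)$.*

*Proof.* See Appendix G. ∎

This rule computes no thresholds, because the population supplies the quantiles. If the users randomize independently according to $\mu$ in steady state, then $\epsilon_N\le\sqrt{2|\mathcal Z|/N}$.

## VII. Conclusion and Future Work

For Markov sources without stale deliveries, we have shown that each profile has one policy that is best for all AoII goals with a given tolerance. In slotted systems we computed this policy, and in a finite extension of [1] we identified when the AoII and error frameworks agree at small budgets. Diffusion sources in continuous time remain to be treated. It would also be useful to know the exact price of using one policy for all goals when stale deliveries are frequent, since Propositions 1 and 2 give only partial answers.

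## Appendix A: Proofs of Lemmas 1 and 2

**Lemma 1.** Since $w(\psi)h(s)=\int_0^1\!\int_0^1\mathbf 1\{w(\psi)>x\}\,\mathbf 1\{h(s)>y\}\,dx\,dy$, it suffices to treat $w=\mathbf 1_I$ and $h=\mathbf 1_A$. Here $I$ is a lower set of actions and $A$ is an upper set of ages. The Fréchet bound gives

$$
\Lambda'(\psi\in I,\,S\in A\mid z)\ \ge\ \big(\mu(I\mid z)+\rho'(A\mid z)-1\big)^+.
$$

Under $\mathsf M\rho$, the event $\{\psi\in I\}$ corresponds to an initial interval of values of $R$, and $\{S\in A\}$ to a final interval. Hence

$$
\mathsf M\rho(\psi\in I,\,S\in A\mid z)=\big(\mu(I\mid z)+\rho(A\mid z)-1\big)^+.
$$

The set $A$ is the whole range, a set $(s,\infty]$, or a decreasing limit of such sets. Therefore $\rho(A\mid z)-\rho'(A\mid z)\le D_z(\rho,\rho')$, and the lemma follows.

**Lemma 2.** By right-continuity, the supremum defining $D_z$ may be restricted to rational $s$ and $s=\infty$. A near-maximizer can thus be chosen measurably in $z$, which gives

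$$
D(\rho,\rho')=\sup_\theta\big[\rho(S>\theta(Z))-\rho'(S>\theta(Z))\big], \tag{8}
$$

where $\theta$ ranges over measurable maps from $\mathcal Z$ to $[0,\infty]$.

Because $\mu$ is balanced, both $\mathsf{PM}\rho$ and $\mathsf P\Lambda'$ have state marginal $\mu_Z$. Fix $\theta$, and split the probability of $\{S>\theta(Z)\}$ after one step into restarted and carried transitions. The restarted part depends only on the law of $(Z,\psi)$, so it is the same for both laws. The carried part is

$$
\int\mu_Z(dz)\int P(z,d\omega)\ \mathbb E\Big[\kappa(\psi,\omega)\,\mathbf 1\{\Phi(S,\omega)>\theta(\zeta(\omega))\}\ \Big|\ z\Big].
$$

For fixed $(z,\omega)$, Assumption 1 makes the first factor non-increasing in $\psi$ and the second non-decreasing in $S$. By Lemma 1, this part is larger under $\mathsf M\rho$ than under $\Lambda'$ by at most $D(\rho,\rho')$. Taking the supremum over $\theta$ and using (8) finishes the proof.

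## Appendix B: Proof of Theorem 1

**Construction.** Let $\rho_0$ be the law with $Z\sim\mu_Z$ and $S=0$, and set $\rho_{n+1}=\mathsf{PM}\rho_n$. Clearly $D(\rho_0,\rho')=0$ for every $\rho'$. Lemma 2, with $\Lambda'=\mathsf M\rho_{n+1}$, then gives $D(\rho_n,\rho_{n+1})=0$ for all $n$ by induction. Hence, for almost every $z$, the quantile functions $\sigma_{\rho_n}(z,\cdot)$ increase to a non-decreasing limit $\sigma(z,\cdot)$. Define

$$
\Lambda_\mu=\operatorname{Law}\big(Z,\ \upsilon(Z,R),\ \sigma(Z,R)\big),
$$

and let $\rho_\infty$ be its $(Z,S)$-marginal. Property 2 holds by construction, and $(Z,\psi)\sim\mu$.

Now perform one step from each of the ages $\sigma_{\rho_n}(Z,R)$ and from $\sigma(Z,R)$. Use the same state, action and transition randomness in all cases. The next state $Z'$ is then common to all of them. By the monotonicity and left-continuity of $\Phi$, the next ages $S'_n$ increase to the next age $S'$ obtained from $\sigma(Z,R)$.

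Since $(Z',S'_n)\sim\rho_{n+1}$, for every measurable $B$ and every continuous $\chi$ on $[0,\infty]$ we have

$$
\mathbb E[\mathbf 1_B(Z')\chi(S')]=\lim_n\mathbb E_{\rho_{n+1}}[\mathbf 1_B(Z)\chi(S)]=\mathbb E_{\rho_\infty}[\mathbf 1_B(Z)\chi(S)].
$$

Thus $\mathsf P\Lambda_\mu=\rho_\infty$, which proves property 1.

**Lower bound.** Take any causal policy with profile $\mu$. Let $\Lambda_T$ be the average of the laws of $(Z_t,\psi_t,S_t)$ over $t<T$. Let $\epsilon_T\to0$ be the total variation distance between its $(Z,\psi)$-marginal and $\mu$. Define

$$
\Lambda'_T(dz,d\psi,ds)=\mu(dz,d\psi)\,\Lambda_T(ds\mid z,\psi),
$$

and let $\rho'_T$ be its $(Z,S)$-marginal. Then $\Lambda'_T$ is within $\epsilon_T$ of $\Lambda_T$.

The law $\mathsf P\Lambda_T$ is the average of the laws of $(Z_t,S_t)$ over $1\le t\le T$. It is therefore within $1/T$ of the $(Z,S)$-marginal of $\Lambda_T$. Consequently, $\mathsf P\Lambda'_T$ is within $2\epsilon_T+1/T$ of $\rho'_T$. By (8), $D$ is at most the total variation distance. The triangle inequality and Lemma 2 now give

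$$
D(\rho_{n+1},\rho'_T)\le D(\mathsf{PM}\rho_n,\mathsf P\Lambda'_T)+D(\mathsf P\Lambda'_T,\rho'_T)\le D(\rho_n,\rho'_T)+2\epsilon_T+\frac1T.
$$

Hence $D(\rho_n,\rho'_T)\le n(2\epsilon_T+1/T)$, which tends to zero for each fixed $n$. For bounded $w$ and $h$, Lemma 1 yields

$$
\liminf_T\mathbb E_{\Lambda_T}[wh]=\liminf_T\mathbb E_{\Lambda'_T}[wh]\ \ge\ \mathbb E_{\mathsf M\rho_n}[wh].
$$

As $n\to\infty$, the right side increases to $\mathbb E_{\Lambda_\mu}[wh]$, because $h$ is non-decreasing and left-continuous. Truncation and monotone convergence remove the boundedness assumption. This proves (4).

## Appendix C: Proofs of Theorem 2 and Corollary 1

**Theorem 2.** In any steady state with profile $\mu$, define the measures

$$
Q'_k=\Pr(Z\in\cdot\,,S\ge k),\qquad N_k=\Pr(Z\in\cdot\,,S\ge k,\psi=1).
$$

For $k\ge1$, an age of at least $k+1$ arises only by continuing a burst of age at least $k$. Therefore

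$$
Q'_1=m,\qquad Q'_{k+1}=(Q'_k-N_k)K_0+N_kK_1. \tag{9}
$$

Under a threshold policy, given the state, one of the events $\{S\ge k\}$ and $\{\psi=1\}$ contains the other. Thus $N_k=Q'_k\wedge\nu$, and (9) becomes (5). This proves part 2, and part 1 is a special case.

For part 3, Theorem 1 gives $Q'_k\ge Q_k$ as measures. Also,

$$
\mathbb Ef(S)=\sum_{k\ge1}\big(f(k)-f(k-1)\big)Q'_k(\mathcal B),
$$

and all the coefficients are positive. If this sum equals the finite minimum, then $Q'_k(\mathcal B)=Q_k(\mathcal B)$ for every $k$. Hence $Q'_k=Q_k$.

For part 4, rewrite (5) as

$$
Q_{k+1}=Q_kK_1+(Q_k-\nu)^+(K_0-K_1).
$$

By (3), the right side is non-decreasing in $Q_k$ and jointly convex in $(Q_k,\nu)$. Since $m$ and $\nu$ are linear in $\mu$, convexity follows by induction.

**Corollary 1.** Every policy that meets the rate constraint has a profile that is feasible in (6). By Theorems 1 and 2, its average penalty is at least the objective at that profile, and $\pi_\mu$ attains this value. The objective is a sum of non-negative continuous convex functions. It is therefore convex and lower semicontinuous, and it attains its minimum on the compact feasible set.

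## Appendix D: Proofs of Propositions 1 and 2

**Proposition 1.** Both constructions have a state $z$ that is visited at ages 1 and 2, each with the same frequency $\xi>0$. The profile transmits on half of the visits to $z$ and is deterministic elsewhere.

Let $x\in[0,\xi]$ be the frequency of idle visits at age 2. The profile forces the frequency of transmissions at age 1 to be $x$ as well, and the other two frequencies to be $\xi-x$. Every value of $x$ is achievable.

Let $L$ be the number of slots of the burst that follow $z$. A visit at age $s$ belongs to a burst with $(s+L-k+1)^+$ slots of age at least $k$. Hence, for $k\ge3$, the frequency of $\{S\ge k\}$ is a constant plus $xH(k-2)$, where

$$
H(n)=\Pr(L\ge n\mid\text{idle})-\Pr(L\ge n\mid\text{transmit}).
$$

If $H$ takes both signs, one deadline requires $x=0$ and another requires $x=\xi$.

For part 1, let GOOD lead to $z$ either directly or through one other BAD state, with equal probabilities. Choose successors $i$ and $j$ with $k_0(i)>k_1(i)$ and $k_1(j)>k_0(j)$. Let $i$ be followed by exactly one more BAD slot. Let $j$ be followed by two more BAD slots with probability $\eta$. All remaining transitions lead to GOOD. Then

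$$
H(3)=-\eta\big(k_1(j)-k_0(j)\big)<0,\qquad H(2)=k_0(i)-k_1(i)+H(3),
$$

and $H(2)>0$ for small $\eta>0$.

For part 2, take tolerance $c=1$ and source values $0,\,0.1,\,2,\,4,\,6,\,6.1$. The transitions $0\to0.1$, $2\to4$, $6\to6.1$ and $6.1\to0$ are certain. From $0.1$, the source moves to $2$ or $4$ with equal probabilities. From $4$, it moves to $0$ with probability $3/4$ and to $6$ otherwise.

Let $z=(X,\hat X)=(4,0)$. The profile always transmits in the states $(0,4)$, $(6,4)$ and $(0,6)$, and it idles in the other states apart from $z$. Transmitting in $z$ gives $L=1$. Idling gives $L=0$ with probability $3/4$ and $L=2$ otherwise. Bursts that avoid $z$ have length one. Thus $H(1)=-3/4$ and $H(2)=1/4$.

**Proposition 2.** For any competing policy, starting with $\tilde S_0=S_0$ gives $\tilde S_t\le S_t$ for all $t$. By Theorem 1, its average of $f(S_t)$ is at least the steady-state mean of $f(\tilde S)$ under $\tilde\pi_\mu$. It remains to compare $f(S_t)$ with $f(\tilde S_t)$ under $\tilde\pi_\mu$. We may assume $\epsilon>0$.

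Over a finite horizon, cut each burst into segments at the deliveries. Number the segments backward from the end of the burst, with lengths $L_0,L_1,\dots$. Put $\vartheta=\epsilon^{1/q}$ and $c_j=(1-\vartheta)\vartheta^j$. Since $F$ is convex, $F(0)=0$ and $\sum_jc_j\le1$, the penalty of the burst satisfies

$$
F\Big(\sum_jL_j\Big)\le\sum_jc_jF(L_j/c_j)\le\sum_jc_j^{1-q}F(L_j).
$$

A segment that does not end with a successful packet has index $0$. If it does end with one, its length is known before the source's next move. Its index is then at least $j$ only if this packet and the next $j-1$ successful packets are all stale. This has conditional probability at most $\epsilon^j$. In either case, the conditional mean of the segment's weight $c_j^{1-q}$ is at most

$$
\sum_{j\ge0}\epsilon^jc_j^{1-q}=(1-\vartheta)^{1-q}\sum_{j\ge0}\vartheta^j=(1-\vartheta)^{-q}.
$$

Finally, the sum of $F(L)$ over all segments is at most $\sum_tf(\tilde S_t)$. Taking expectations and dividing by the horizon proves the claim.

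## Appendix E: Proofs of Proposition 3 and Corollary 2

**Proposition 3.** The lower bound and its attainment follow from Theorems 1 and 2. Equation (9) can be written as

$$
Q'_{k+1}=Q'_kK_1+(Q'_k-N_k)(K_0-K_1).
$$

The idle mass satisfies $Q'_k-N_k\le Q'_k\wedge(m-\nu)$. Since the map in (7) is monotone, induction gives $Q'_k\le\bar Q_k$.

By balance, $\bar Q_2=\nu K_1+(m-\nu)K_0\le m$. Monotonicity then shows that $\bar Q_k$ decreases in $k$. Moreover, $\bar Q_k\le mK_0^{k-1}\to0$. We may therefore define a law that agrees with $\mu$ and has $S=0$ outside $\mathcal B$, and that satisfies

$$
\Pr(Z\in\cdot\,,S\ge k,\psi=0)=\bar Q_k\wedge(m-\nu),\qquad
\Pr(Z\in\cdot\,,S\ge k,\psi=1)=\big(\bar Q_k-(m-\nu)\big)^+.
$$

Its $(Z,\psi)$-marginal is $\mu$. After one step, the state again has law $\mu_Z$, and by (7) the tails are again $\bar Q_k$. It is thus a steady state.

**Corollary 2.** Recursion (5) makes sense for all non-negative vectors $(m,\nu)$. On this orthant, $J(m,\nu)=\sum_kQ_k(\mathcal B)$ is convex. It is also finite, because $Q_k\le mK_0^{k-1}$.

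The given profile has $m\ge\nu>0$, so it is an interior point, and $J$ has a subgradient $(e_0,e_1)$ there. Set $e(z,\psi)=-e_0(z)-\psi e_1(z)$ on $\mathcal B$, and $e=0$ elsewhere. By Theorems 1 and 2, a policy with profile $\mu'$ has average cost at least $J(m',\nu')+\int e\,d\mu'$. By the subgradient inequality, this is at least $J(m,\nu)+\int e\,d\mu$, which is the cost of $\pi_\mu$.

## Appendix F: Proof of Theorem 3

Every profile of an optimal policy is an optimal profile, so we may argue with profiles. Write $|m|=m\mathbf 1$ for the error probability. The balance equation is

$$
m=(1-|m|)b+mK_0-\nu(K_0-K_1).
$$

Multiplying by $u$ gives

$$
|m|=\frac{bu-\nu v}{1+bu}. \tag{10}
$$

**Claim.** If $\pi_\mu$ minimizes the average of $f(S_t)+\lambda\psi_t$ for some finite $\lambda\ge0$, then $\nu(z)>0$ for all $z\in\mathcal B$.

To prove this, let $\theta$ be the minimum, which is finite, and suppose that $\nu(z)=0$. The system regenerates in GOOD. Under $\pi_\mu$, the sum of $f(S_t)+\lambda\psi_t-\theta$ over a cycle therefore has mean zero.

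Modify the policy by adding one transmission, in the first slot of each burst with state $z$ and age at least $n$. Such a slot occurs with positive probability, since $K_1$ is nonzero and irreducible and $K_0\ge K_1$. By (3), we can couple the two policies so that the burst is either unchanged or cut short at that slot. The latter has conditional probability $p_z=((K_0-K_1)\mathbf 1)(z)>0$, and it removes at least one slot.

If $f(n)>\theta$, every removed slot had contributed at least $f(n)-\theta$. The conditional change in the expected cycle sum is then at most $\lambda-p_z(f(n)-\theta)$, which is negative for large $n$. By the renewal-reward theorem, the modified policy has an average cost below $\theta$. This contradiction proves the claim.

The function $J^*$ in (6) is finite, convex and non-increasing on $[0,1]$. At any $\delta\in(0,1)$ it has a finite subgradient $-\lambda\le0$, and every optimal profile minimizes the Lagrangian for this $\lambda$. By the claim, every AoII-optimal profile has $\nu>0$ throughout $\mathcal B$.

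**Non-constant $v$.** Let $z^*$ maximize $v$, and let $\delta_0>0$ be the rate of the policy that transmits exactly in $z^*$. For $\delta\le\delta_0$, mixing its profile with that of the idle policy achieves $\nu v=\delta\max_zv(z)$. By (10), every error-optimal profile must then concentrate $\nu$ on the maximizers of $v$. No AoII-optimal profile does so.

**Constant $v$.** The claim with $\lambda=0$ shows that $J^*(0)>J^*(1)$. Compactness and the lower semicontinuity of the objective in (6) give $J^*(\delta)\to J^*(0)$ as $\delta\to0$. Thus $J^*(\delta)>J^*(1)$ for small $\delta$, and convexity makes $J^*$ strictly decreasing on $[0,\delta]$.

Transmissions in GOOD have no effect, so the penalty of any profile is at least $J^*(\nu\mathbf 1)$. An AoII-optimal profile must therefore have $\nu\mathbf 1=\delta$. By (10), it is error-optimal.

## Appendix G: Proof of Theorem 4

The transitions of a user's state do not depend on its age. The law of $(\hat\mu_t)$ is therefore the same whichever users in a state are served.

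Let $\hat Q_{k,t}(z)$ be the fraction of users in state $z$ with age at least $k$, and let $\hat\nu_t(z)$ be the fraction that are in state $z$ and transmit. Write (5) as $Q_{k+1}=\Psi(Q_k,\nu)$. Because $K_0$, $K_1$ and $K_0-K_1$ are sub-probability kernels, $\Psi$ is 1-Lipschitz in each argument for the $\ell^1$ norm.

Under the oldest-first rule, the served part of $\hat Q_{k,t}$ is exactly $\hat Q_{k,t}\wedge\hat\nu_t$. Given the past and the actions at time $t$, the vector $\hat Q_{k+1,t+1}$ thus has mean $\Psi(\hat Q_{k,t},\hat\nu_t)$. It is an average of $N$ independent vectors, each of which is zero or a coordinate vector. The variances of its coordinates sum to at most $1/N$. By the Cauchy–Schwarz inequality, its expected $\ell^1$ deviation from its mean is at most $\sqrt{|\mathcal B|/N}$.

Let $E_k=\limsup_T\frac1T\sum_{t<T}\mathbb E\|\hat Q_{k,t}-Q_k\|_1$. Then

$$
E_1\le\epsilon_N,\qquad E_{k+1}\le E_k+\epsilon_N+\sqrt{|\mathcal B|/N},
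$$

which gives the upper bound.

For the lower bound, follow one user chosen uniformly at random, and treat the other users as side information. This user is controlled by a causal policy with profile $\mu$, so Theorems 1 and 2 apply.
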